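# A Sharp Pump-Speed Threshold Between Convexity and NP-Hardness in Predictive Control of Heating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model predictive control (MPC) of hydronic emitters that share a pump and a supply temperature is a nonconvex problem. We ask how much pump speed must be held in reserve to make it convex. We consider a building in heating mode, discretized by an Euler or midpoint rule, whose emitters have at most $\nu$ transfer units. We compare plans in which the supply-to-zone temperature differences, at each time, lie within a factor $R$ of one another. A single conic program gives a realizable plan that is at least as good as every such plan for a pump slowed by a factor $\Theta(R,\nu)$, where $\log\Theta\le(e^\nu-1-\nu)(\log R)^2/(8\nu^2)$. This factor is independent of the number of zones and the horizon. For a supply at 50 °C, zones between 20 and 24 °C, and $\nu=3$, the reserve is below 0.5%. When wall temperatures are states, achieving any smaller factor is NP-hard, even with a four-step horizon. Local minimizers of the nonconvex problem that obey the same bound $R$ satisfy a similar guarantee, with four times the above exponent.

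## I. INTRODUCTION

In a hydronic heating system, the emitters of different zones compete for the flow delivered by one pump. Dynamic hydraulic balancing allocates this flow over time, together with the supply temperature, to keep the zones comfortable at low energy cost. Chanfreut, Shakhesi, Lazar, and Heemels [1] formulate this task as an MPC problem. They point out that it is nonconvex, so a solver may stop at a local solution. Their Koopman bilinearization shortens the solve times, but the resulting problem is still nonconvex and its distance from global optimality is unknown.

Several related problems have convex formulations. At steady state, heat outputs can serve as decision variables when the flow limits are uncoupled [2], and a tight relaxation is available for air systems with a given supply temperature [3]. Convex formulations also exist for some monotone systems [4] and for data-center cooling [5]. In district heating, the hydraulic constraints alone can be written in convex form [6], while coupled thermal and hydraulic problems are treated by relaxation [7], decomposition [8], or global optimization [9]. To our knowledge, these works give no a priori guarantee for a convex formulation of the problem in [1]. That problem combines dynamics, a shared pump, a variable supply temperature, positive minimum flows, and two-sided comfort bands.

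The model in [1] includes the pump curve, which suggests measuring its nonconvexity in physical terms: *how much faster must the pump run for a tractable controller to match the global optimum?* Comparisons of this type are known in scheduling as resource augmentation [10]. Under the assumptions of Section II, we determine the worst-case answer exactly. Our contributions are the following:

1. We construct a conic program that matches every plan of temperature spread at most $R$, at the price of a factor $\Theta(R,\nu)$ in pump speed. The excess $\Theta-1$ is of second order in $R-1$.
2. We show that every stationary point of spread at most $R$ matches the same plans, with a somewhat larger second-order margin.
3. For buildings with wall temperatures as states, we prove that every factor below $\Theta(R,\nu)$ is NP-hard to achieve. This holds for all rational $R>1$ and $\nu>0$.

The conic program uses the perspective construction of disjunctive programming [11], which was applied to ratios in [12]. The hardness proof encodes Label Cover in a linear subspace, an idea from [13], [14]. What is new is the conversion of the relaxation error into pump speed, and a thermal network for which this error is unavoidable.

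Section II states the problem and Section III introduces the threshold. Section IV contains the three main results, Section V evaluates the margins, and Section VI concludes. The Appendix gives the hardness proof.

## II. MODELING

This section recalls the model of [1] and rewrites it in terms of heat outputs.

### A. Thermal model

The vector $T$ collects the temperatures $T_{\mathrm z,i}$ of $n_\mathrm z$ zones and those of the walls. Every zone and wall has a heat capacity. A wall exchanges heat with each adjacent zone through the same conductance, and each zone also has a conductance to the outdoors. Thus,
$$C\dot T=-LT+BQ+w,\tag{1}$$
where $Q$ contains the emitter outputs, and the known signal $w$ accounts for the outdoor temperature and the internal and solar gains.

Let $u$ be the supply temperature and $\zeta_i:=u-T_{\mathrm z,i}$. The effectiveness–NTU law is $Q_i=c_\mathrm p\dot m_i\zeta_i(1-e^{-c_i/\dot m_i})$, where $\dot m_i$ is the mass flow, $c_\mathrm p$ is the specific heat of water, and $c_i/\dot m_i$ is the number of transfer units (NTU). With $y_i:=\dot m_i/c_i$ and $q_i:=Q_i/(c_\mathrm pc_i)$, it becomes
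$$q_i=\zeta_ih(y_i),\qquad h(y):=y\,(1-e^{-1/y}).\tag{2}$$
The function $h$ is an increasing, strictly concave bijection from $(0,\infty)$ to $(0,1)$.

**Assumption 1:** *The emitters operate in heating mode, with $\zeta_i\ge\zeta_{\min}>0$. The flows satisfy $y_i\in[y_{\min,i},y_{\max,i}]$, where $y_{\min,i}\ge1/\nu$.*

Thus $\nu$ bounds the NTU. None of our estimates depends on $\zeta_{\min}$.

### B. Hydraulic model

Let $M=\sum_jc_jy_j$ be the total flow. By the affinity laws, the pump of [1] delivers the head $s^2a_\mathrm p-b_\mathrm pM^2$ when it runs at $s$ times its nominal speed, where $a_\mathrm p,b_\mathrm p>0$. By [1, eq. (40)], the valves can then realize the flows $y$ if and only if
$$S(y):=\max_iS_i(y)\le s,\qquad S_i(y):=\big(k_ic_i^2y_i^2+k_\mathrm pM^2\big)^{1/2}.\tag{3}$$
Here $k_\mathrm p=b_\mathrm p/a_\mathrm p$, and $k_i>0$ is proportional to the resistance of emitter $i$ with its valve fully open. The function $S$ is a norm and is nondecreasing in each coordinate on the nonnegative orthant.

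### C. MPC problem

Fix $\theta\in[0,1]$. For a sequence $v$, write
$$\partial v(t):=v(t+1)-v(t),\qquad v^\theta(t):=(1-\theta)v(t)+\theta v(t+1).$$
A *plan* is a trajectory $\xi=(T,u,q)$ that starts from the measured $T(0)$ and satisfies, for $t=0,\dots,N_\mathrm p-1$,
$$\begin{aligned}&C\,\partial T=t_\mathrm s(-LT^\theta+BQ+w),\qquad u_{\min}\le u\le u_{\max},\\&\zeta_i:=u-T^\theta_{\mathrm z,i}\ge\zeta_{\min},\qquad h(y_{\min,i})\zeta_i\le q_i\le h(y_{\max,i})\zeta_i.\end{aligned}\tag{4}$$
Here $t_\mathrm s$ is the sampling time. The values $\theta=0,\frac12,1$ give the forward Euler, midpoint, and backward Euler rules. The plans form a polyhedron $\mathcal X$.

A plan determines its flows through $y_i=h^{-1}(q_i/\zeta_i)$. We define
$$\operatorname{speed}(\xi):=\max_tS(y(t)),\qquad\operatorname{spread}(\xi):=\max_{t,i,j}\frac{\zeta_i(t)}{\zeta_j(t)}.$$
The spread compares different zones at the same instant, so it allows large variations of $u$ over time.

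As in [1], the cost is
$$J(\xi)=\sum_{i=1}^{n_\mathrm z}\sum_{t=1}^{N_\mathrm p}\Big(\lambda_i(t)\,\delta_i(t)^2+\rho_Qt_\mathrm sQ_i(t-1)\Big),\tag{5}$$
where $\delta_i(t)$ is the distance of $T_{\mathrm z,i}(t)$ from its comfort band and the weights are nonnegative. This cost is convex and continuously differentiable. Let
$$J_R^*(s):=\inf\{J(\xi):\xi\in\mathcal X,\ \operatorname{speed}(\xi)\le s,\ \operatorname{spread}(\xi)\le R\},\tag{6}$$
with $\inf\emptyset=\infty$. The nonlinear MPC problem has value $J^*_\infty(1)$. In these variables, the speed limit is its only nonconvex constraint.

**Remark 1:** The Runge–Kutta and exact discretizations also used in [1] are not of the form (4) and are not covered here. The variant of [1] with exogenous wall temperatures is of the form (1), so Propositions 1 and 2 apply to it.

## III. THE PUMP-SPEED THRESHOLD

Consider two operating points of one emitter, with temperature differences $1$ and $R>1$ and flows $y^0$ and $y^1$. Averaging them with weights $1-p$ and $p$ gives
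$$\bar\zeta=1-p+pR,\qquad\bar q=(1-p)h(y^0)+pRh(y^1),\qquad\bar y=(1-p)y^0+py^1.\tag{7}$$
The flow needed to deliver $\bar q$ at $\bar\zeta$ can exceed $\bar y$. The threshold is the largest possible ratio:
$$\Theta=\Theta(R,\nu):=\sup_{p\in[0,1],\ y^0,y^1\ge1/\nu}\frac{h^{-1}(\bar q/\bar\zeta)}{\bar y}.\tag{8}$$
To bound it, define
$$\gamma:=\frac{\nu^2}{e^\nu-1-\nu},\qquad\bar\Theta(R):=\min\Big\{R,\ \exp\frac{(\log R)^2}{8\gamma}\Big\}.\tag{9}$$

**Lemma 1 (Weighted flow inequality):** *Let $\omega$ be a finite probability vector, let $y_j,y_j^*\ge1/\nu$, and let $r_j>0$ satisfy $\max_jr_j\le R\min_jr_j$. If*
$$\sum_j\omega_jr_j\,\frac{h(y_j)-h(y_j^*)}{y_j^*h'(y_j^*)}\ge0,\tag{10}$$
*then $\sum_j\omega_jy_j/y_j^*\ge1/\bar\Theta(R)$.*

*Proof.* With $n=1/y$, differentiation gives
$$-\frac{yh''(y)}{h'(y)}=\frac{n^2}{e^n-1-n}.$$
The right-hand side decreases in $n$, since its reciprocal is a power series with positive coefficients. Hence $y^\gamma h'(y)$ is nonincreasing on $[1/\nu,\infty)$. For $z_j:=y_j/y_j^*$ on either side of $1$, it follows that
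$$\frac{h(y_j)-h(y_j^*)}{y_j^*h'(y_j^*)}=\int_1^{z_j}\frac{h'(y_j^*v)}{h'(y_j^*)}\,dv\le\int_1^{z_j}v^{-\gamma}dv=:U(z_j).$$
Write $\mathbb E$ for the $\omega$-average. Then (10) gives $\mathbb E[rU(z)]\ge0$. Since $U(z)\le z-1$, we get $\mathbb E[rz]\ge\mathbb Er$, and therefore $\mathbb Ez\ge1/R$.

For the second bound, put $a:=1/\gamma$ and $\Lambda(\tau):=\log\mathbb E\,r^\tau$. Let square brackets denote divided differences of $\Lambda$, with derivatives at repeated nodes. Define
$$z_j^\circ:=\kappa r_j^a,\qquad\log\kappa:=-a\Lambda[1,a].$$
Then $\mathbb E[rU(z^\circ)]=0$. Indeed, this identity reads $\kappa^{1-\gamma}\mathbb Er^a=\mathbb Er$ if $\gamma\ne1$, and $\log\kappa=-\Lambda'(1)$ if $\gamma=1$. Since $U$ is concave and $r_jU'(z_j^\circ)=\kappa^{-\gamma}$,
$$0\le\mathbb E\big[r\,(U(z)-U(z^\circ))\big]\le\kappa^{-\gamma}(\mathbb Ez-\mathbb Ez^\circ).$$
Using $\Lambda(0)=0$, we obtain, for some $\tau$,
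$$\log\mathbb Ez\ge\log\kappa+\Lambda(a)=-a\Lambda[0,1,a]=-\tfrac a2\Lambda''(\tau).$$
Now $\Lambda''(\tau)$ is the variance of $\log r$ under weights proportional to $\omega_jr_j^\tau$. As $\log r$ lies in an interval of length $\log R$, this variance is at most $(\log R)^2/4$. ∎

The last step is the argument of Hoeffding's lemma. It is used in a similar way to bound Rényi divergences in [15].

**Lemma 2 (Size of the threshold):** *We have $1<\Theta\le\bar\Theta(R)$. For fixed $\nu$ and $R\to1$,*
$$\log\Theta=\frac{(\log R)^2}{8\gamma}+O\big((\log R)^3\big).$$

*Proof.* Apply Lemma 1 with $\omega=(1-p,p)$, $r=(1,R)$, flows $(y^0,y^1)$, and both $y_j^*$ equal to $h^{-1}(\bar q/\bar\zeta)$. The sum in (10) vanishes, which gives $\Theta\le\bar\Theta(R)$.

Next, take $p=\frac12$, $y^0=\bar y(1-d)=1/\nu$, and $y^1=\bar y(1+d)$. Taylor expansion gives
$$\frac{\bar q}{\bar\zeta}=h(\bar y)+\bar yh'(\bar y)\Big(\frac{R-1}{R+1}\,d-\frac\gamma2d^2+O(d^3)\Big).$$
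A small $d>0$ shows that $\Theta>1$. The choice $d=(\log R)/(2\gamma)$ gives the matching asymptotic lower bound. ∎

## IV. CONTROLLER DESIGN

### A. Conic MPC problem

We split each emitter into two virtual emitters. They operate at temperature differences $D$ and $RD$, where $D$ is a decision variable shared by all zones.

Let $H(f,d):=f-fe^{-d/f}$ for $f>0$ and $d\ge0$, and let $H(0,0):=0$. Then $H(f,d)=d\,h(f/d)$ for $d>0$, and $H(f,0)=0$. Define $V_R(s)$ as the infimum of $J(\xi)$ over $\xi\in\mathcal X$ and auxiliary variables that satisfy, at every time step and for every zone,
$$\begin{aligned}&d_i^0+d_i^1=D,\qquad d_i^0+Rd_i^1=\zeta_i,\\&d_i^k\ge0,\qquad f_i^k\ge y_{\min,i}\,d_i^k,\qquad k\in\{0,1\},\\&q_i\le H(f_i^0,d_i^0)+R\,H(f_i^1,d_i^1),\\&S(f^0+f^1)\le sD.\end{aligned}\tag{11}$$
The inequality $v\le H(f,d)$ says that $(f-v,f,-d)$ lies in the exponential cone. Hence (11) is convex, with two exponential cones and one second-order cone per zone and time step.

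**Proposition 1 (Convexity up to a speed margin):** *Under Assumption 1, for $R>1$ and $s>0$:*

*(a) every plan with spread at most $R$ and speed at most $s$ is feasible for (11);*

*(b) every plan feasible for (11) has spread at most $R$ and speed at most $\Theta s$.*

*Consequently,*
$$J_R^*(\Theta s)\le V_R(s)\le J_R^*(s).\tag{12}$$

*Proof.* Fix a time step. For (a), take
$$D=\min_i\zeta_i,\qquad d_i^1=\frac{\zeta_i-D}{R-1},\qquad d_i^0=D-d_i^1,\qquad f_i^k=d_i^ky_i.$$
The spread bound gives $d_i^0\ge0$. The third line of (11) holds with equality, and $f^0+f^1=Dy$ gives the last line.

For (b), the first two lines give $D\le\zeta_i\le RD$. This proves the spread bound and $D>0$. Fix $i$ and put $p=d_i^1/D$. Let $y^k=f_i^k/d_i^k$ if $d_i^k>0$, and $y^k=1/\nu$ otherwise. In both cases, $H(f_i^k,d_i^k)=d_i^kh(y^k)$ and $f_i^k\ge d_i^ky^k$. In the notation of (7),
$$\zeta_i=D\bar\zeta,\qquad q_i\le D\bar q,\qquad D\bar y\le f_i^0+f_i^1.$$
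By (8), the actual flow satisfies
$$y_i=h^{-1}(q_i/\zeta_i)\le\Theta\bar y\le\Theta\,(f_i^0+f_i^1)/D.$$
Monotonicity and homogeneity of $S$ give $S(y)\le\Theta s$. ∎

**Corollary 1:** *Let $\hat\Theta\ge\Theta$, for example $\hat\Theta=\bar\Theta(R)$, and let $\hat\xi$ be optimal for the conic program with $s=1/\hat\Theta$. Then $\hat\xi$ is realizable with the installed pump, and*
$$V_R(1)\le J_R^*(1)\le J(\hat\xi)\le J_R^*(1/\hat\Theta).$$

*Proof.* Apply (a) with $s=1$, and both (a) and (b) with $s=1/\hat\Theta$. ∎

The controller applies the first supply temperature of $\hat\xi$ and the flows $\dot m_i=c_ih^{-1}(q_i/\zeta_i)$. The valve positions follow as in [1, Sec. IV-B]. The plan satisfies (2), (3), and the flow bounds exactly. A second conic program gives $V_R(1)$, and hence a computable bound on $J(\hat\xi)-J_R^*(1)$.

### B. Local solutions of the nonlinear problem

Consider problem (6) with $R=\infty$. Call a feasible plan $\xi^*$ *stationary* if $\nabla J(\xi^*)^\top(\xi-\xi^*)\ge0$ whenever an initial piece of the segment from $\xi^*$ to $\xi$ is feasible. Every local minimizer is stationary. So is every Karush–Kuhn–Tucker point, with the speed limit written as $S_i(y(t))\le s$ for all $i$ and $t$.

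**Proposition 2 (Near-global optimality):** *Under Assumption 1, let $\xi^*$ be stationary for the speed limit $s$ and have spread at most $R$. Then $J(\xi^*)\le J(\xi)$ for every plan $\xi$ with spread at most $R$ and*
$$\operatorname{speed}(\xi)<s/\bar\Theta(R^2).$$

*Proof.* The segment $\xi^*+\tau(\xi-\xi^*)$, $0\le\tau\le1$, lies in $\mathcal X$. Fix a time step and put $r_i=\zeta_i/\zeta_i^*$, so that $\max_ir_i\le R^2\min_ir_i$. Differentiating $h^{-1}(q_i/\zeta_i)$ along the segment shows that the derivative of flow $i$ at $\tau=0$ is
$$r_i\,\frac{h(y_i)-h(y_i^*)}{h'(y_i^*)}.$$
Suppose that $S_l(y^*)=s$, and let $\mu:=\nabla S_l(y^*)\ge0$. Homogeneity and convexity give $\mu^\top y^*=s$ and $\mu^\top y\le S_l(y)$. Thus $\omega_i:=\mu_iy_i^*/s$ is a probability vector with
$$\sum_i\omega_iy_i/y_i^*\le S_l(y)/s<1/\bar\Theta(R^2).$$
By Lemma 1, the sum in (10) is negative. This sum is $1/s$ times the derivative of $S_l$ along the segment at $\tau=0$.

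Every active speed constraint therefore has a negative derivative, so an initial piece of the segment is feasible. Stationarity and convexity of $J$ give $J(\xi)\ge J(\xi^*)$. ∎

### C. Optimality of the margin

Consider buildings with $\rho_Q=0$ whose comfort bands and initial zone temperatures lie in an interval $[T_-,T_+]$ with
$$0<u_{\min}-T_-\le R\,(u_{\min}-T_+).\tag{13}$$
With positive comfort weights, every plan of zero cost then has spread at most $R$. For a number $\Theta'\ge1$, we ask to distinguish two cases:

- **(Y)** $J_\infty^*(1)=0$, attained by a plan: the nominal pump can provide full comfort.
- **(N)** $J_\infty^*(\Theta')\ge1$: even a pump that is faster by the factor $\Theta'$ cannot.

For $\Theta'\ge\Theta$, the conic program does this. Indeed, (12) gives $V_R(1)=0$ in case (Y) and $V_R(1)\ge1$ in case (N).

**Proposition 3 (Hardness below the threshold):** *Fix rational numbers $R>1$, $\nu>0$, $\theta\in[0,1]$, and $1\le\Theta'<\Theta(R,\nu)$. It is NP-hard to distinguish (Y) from (N) for buildings with rational data and wall temperatures as states that satisfy Assumption 1 and (13), with $\rho_Q=0$ and $N_\mathrm p=4$.*

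The proof is in the Appendix. Thus, unless $\mathrm P=\mathrm{NP}$, no value computable in polynomial time can satisfy (12) for all buildings with a smaller factor in place of $\Theta$, even up to an additive error of $1/3$. This restriction applies to every method, including those based on lifted models.

**Remark 2:** Proposition 3 is a worst-case statement. Its buildings have narrow comfort bands in some zones, and their wall adjacencies need not come from an ordinary floor plan.

## V. NUMERICAL VALUES OF THE MARGINS

Table I evaluates (9) for three operating ranges. No simulation is involved.

**TABLE I:** Sufficient speed margins in percent, rounded up. Each entry gives $\bar\Theta(R)-1$ for the conic program, followed in parentheses by $\bar\Theta(R^2)-1$ for stationary points.

| Supply | Zones | $R$ | $\nu=1$ | $\nu=3$ | $\nu=5$ |
|---|---|---|---|---|---|
| ≥ 50 °C | 20–24 °C | 30/26 | 0.19 (0.74) | 0.46 (1.9) | 1.5 (6.1) |
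| ≥ 50 °C | 16–24 °C | 34/26 | 0.65 (2.7) | 1.7 (6.7) | 5.3 (23) |
| ≥ 35 °C | 20–24 °C | 15/11 | 0.87 (3.6) | 2.2 (9.0) | 7.1 (32) |

In these rows $R-1$ lies between 15% and 37%, so the curvature of the effectiveness–NTU law reduces the conic margin considerably. The guarantees weaken when $\nu$ is large or the supply temperature approaches a zone temperature. The latter is possible in the case study of [1], which allows a supply of 25 °C.

## VI. CONCLUSION AND FUTURE WORK

For the discretized heating model (4) with bounded NTU and spread, we determined the worst-case pump-speed margin needed for tractable global optimization. A conic program achieves the factor $\Theta(R,\nu)$, and with wall temperatures as states every smaller factor is NP-hard to achieve. Stationary points of bounded spread are globally optimal up to a margin of the same order.

These results concern the optimization problem solved at each sampling instant. Closed-loop performance bounds remain open, as does the question of whether a smaller margin suffices when wall temperatures are exogenous.

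## APPENDIX

We first encode a hard problem in linear equations and then enforce these equations through walls. In case (Y), the rooms can be divided between the two operating points of (7). In case (N), almost all rooms, by weight, are held near the average temperature, where the same heat requires more flow.

### A. A linear system from Label Cover

A Label Cover instance is a bipartite graph with sides $\mathcal U$ and $\mathcal V$, a finite alphabet $\Sigma$, and a map $\pi_{v'v}:\Sigma\to\Sigma$ for each edge $(v',v)\in\mathcal U\times\mathcal V$. A labeling $a(\cdot)$ of the vertices satisfies this edge if $\pi_{v'v}(a(v'))=a(v)$.

We use the following consequence of the PCP and parallel repetition theorems [16], [17], in the regular form obtained from [18].

*For every $\eta>0$, there are a fixed alphabet and fixed vertex degrees, one for each side, for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies at most a fraction $\eta$ of the edges.*

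We call these *satisfiable* and *$\eta$-unsatisfiable* instances.

Fix rational $p,\eta\in(0,1)$. Let $\sigma\in\{0,1\}^\Sigma$ have independent coordinates with mean $p$, and put $\chi_a(\sigma):=(R-1)(\sigma_a-p)$. These functions are orthogonal, with mean zero and variance $\varsigma:=(R-1)^2p(1-p)$.

Introduce a variable $x_j$ for each pair $j=(v,\sigma)$ with $v\in\mathcal U\cup\mathcal V$. Give it the weight $\omega_j=\Pr(\sigma)$ if $v\in\mathcal V$, and $\omega_j=\eta\Pr(\sigma)|\mathcal V|/|\mathcal U|$ if $v\in\mathcal U$. The total weight is $\Omega=(1+\eta)|\mathcal V|$. With the abbreviation $b_{v,a}:=\mathbb E_\sigma[x_{v,\sigma}\chi_a(\sigma)]/\varsigma$, impose
$$\mathbb E_\sigma x_{v,\sigma}=0,\qquad x_{v,\sigma}=\sum_ab_{v,a}\chi_a(\sigma),\qquad b_{v,a}=\sum_{a':\,\pi_{v'v}(a')=a}b_{v',a'}.\tag{14}$$
The first two families range over all vertices and all $\sigma$. The third ranges over all edges and labels.

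**Lemma 3 (Two values or nearly zero):**

*(a) If the instance is satisfiable, (14) has a solution $x^*$ that equals $(R-1)(1-p)$ on a fraction $p$ of the weight and $-(R-1)p$ on the rest.*

*(b) If the instance is $\eta$-unsatisfiable, $|x_j|\le R$ for all $j$, and each equation in (14) holds with error at most $\eta$, then $\sum_j\omega_j|x_j|\le5R\sqrt\eta\,\Omega$.*

*Proof.* For (a), take $x^*_{v,\sigma}=\chi_{a(v)}(\sigma)$ for a satisfying labeling.

For (b), we have $|\sum_ab_{v,a}\chi_a(\sigma)|\le R+1$ for all $\sigma$. Evaluate this sum at the indicator of $\{a:b_{v,a}>0\}$ and at its complement, and subtract. This gives
$$\|b_v\|_1\le b_{\max}:=2(R+1)/(R-1).$$
Label the vertices independently, giving $v$ the label $a$ with probability at least $|b_{v,a}|/b_{\max}$. By the third family in (14), an edge $(v',v)$ is satisfied with probability at least
$$b_{\max}^{-2}\sum_a|b_{v,a}|\big(|b_{v,a}|-\eta\big)\ge b_{\max}^{-2}\|b_v\|_2^2-\eta.$$
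By regularity, the average of $\|b_v\|_2^2$ over $\mathcal V$ is therefore at most $2b_{\max}^2\eta$.

Orthogonality gives $\mathbb E_\sigma|x_{v,\sigma}|\le\sqrt\varsigma\,\|b_v\|_2+\eta$, where $\sqrt\varsigma\le(R-1)/2$. The vertices in $\mathcal U$ contribute at most $\eta R|\mathcal V|$ to the weighted sum. Hence
$$\sum_j\omega_j|x_j|\le\big(\sqrt{2\eta}\,(R+1)+\eta+\eta R\big)|\mathcal V|\le5R\sqrt\eta\,\Omega.\qquad∎$$

Conductances must be nonnegative. We therefore add to each equation in the last two families of (14) a large fixed multiple of the mean-zero equations of its one or two vertices. Keeping the mean-zero equations as well, we obtain an equivalent system
$$\sum_j\alpha_{lj}x_j=0\quad\text{for all }l,\qquad\alpha_{lj}\ge0.\tag{15}$$
It has $O(\Omega)$ equations and a bounded number of nonzero entries in each row and column. The numbers $\alpha_{lj}$ and $\omega_j$ come from a fixed finite set of rationals. The errors in (14) are at most a constant times the largest error in (15). All these bounds depend only on $R$, $p$, and $\eta$.

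### B. Proof of Proposition 3

*Step 1: Choose the operating points.* Since $\Theta'<\Theta$, some triple in (8) satisfies $\bar q>\bar\zeta h(\Theta'\bar y)$. It has $0<p<1$ and $y^1>y^0$, since otherwise monotonicity and concavity give $\bar q/\bar\zeta\le h(\bar y)$.

After a small perturbation, $y^0>1/\nu$ and the numbers $p$, $q^0:=h(y^0)$, and $q^1:=Rh(y^1)$ are rational. Choose rationals $Y>y^1$, $h^\circ\in(h(y^0),h(\bar y))$, and $\tilde y>\bar y$ such that
$$\Delta:=\bar q-\bar\zeta h(\Theta'\tilde y)>0.\tag{16}$$
Fix a rational $\eta\in(0,1)$ with $5R\sqrt\eta\le\Delta/2$, and form (15) from a Label Cover instance.

*Step 2: Construct the building.* We use four rational constants, chosen in this order: $K$ large, $g$ small, $Z$ large, and $\varepsilon$ small. None depends on the instance.

Set $t_\mathrm s=c_\mathrm p=1$. All zones and walls start at the same temperature, which we take as the origin. We write $x_i=-T_{\mathrm z,i}$, so that $\zeta_i=u+x_i^\theta$. There are three types of zone:

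| Zone | $c_i$ | Heat capacity | Comfort band for $x_i$ |
|---|---|---|---|
| A *room* for each variable $j$ | $\omega_j$ | $K\omega_j$ | $[1-\bar\zeta,\ R-\bar\zeta]$ |
| A *sensor* for each equation $l$ | $\varepsilon$ | $K$ | $[-\varepsilon,\varepsilon]$ |
| One *guard* $\mathrm G$ | $\varepsilon$ | $K\varepsilon$ | $[-\varepsilon,\varepsilon]$ |

The limits are $y_i\in[1/\nu,Y]$, $u\in[\bar\zeta,Z]$, and $\zeta_{\min}=1/2$. All comfort weights equal $\varepsilon^{-2}$. For small $\varepsilon$, the room band contains the other bands, so (13) holds.

Whenever $\alpha_{lj}>0$, a wall joins sensor $l$ and room $j$. It has conductance $g\alpha_{lj}$ on each side, heat capacity $4g\alpha_{lj}$, and temperature $-W_{lj}$.

Zone $i$ has conductance $gc_i$ to the outdoors. The outdoor temperature is $-\ell(t)/g$, where $\ell(1)=\bar q$ and $\ell(t)=Zh^\circ$ for $t\ne1$. The only internal gain is $\varepsilon(\bar q-\ell_\mathrm G)$, received by the guard at $t=1$. Here $\ell_\mathrm G$ is a rational number in $[\bar\zeta h(1/\nu),\bar\zeta h(1/\nu)+\varepsilon]$.

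The dynamics in (4) become
$$K\,\partial x_j=\ell-q_j-gx_j^\theta+\frac g{\omega_j}\sum_l\alpha_{lj}(W_{lj}^\theta-x_j^\theta),\tag{17}$$
$$4\,\partial W_{lj}=x_j^\theta+x_l^\theta-2W_{lj}^\theta,\tag{18}$$
$$K\,\partial x_l=\varepsilon(\ell-q_l-gx_l^\theta)+g\sum_j\alpha_{lj}(W_{lj}^\theta-x_l^\theta),\tag{19}$$
$$K\,\partial x_\mathrm G=\ell-q_\mathrm G-gx_\mathrm G^\theta,\tag{20}$$
with $\ell_\mathrm G$ replacing $\ell$ in (20) at $t=1$. For the pump, take $k_\mathrm p=(\tilde y\Omega)^{-2}$ and $k_i=\varepsilon k_\mathrm p$. Then
$$\frac M{\tilde y\Omega}\le S(y)\le\sqrt{1+\varepsilon}\,\frac M{\tilde y\Omega}.\tag{21}$$
The construction takes polynomial time.

If $|x_i|\le R$ for all zones and times, induction in (18) gives $|W_{lj}|\le R$. The terms containing $g$ in (17) then have total magnitude at most $K_1g$, where $K_1$ is independent of $K,g,Z,\varepsilon$ and of the instance. We require $K_1g\le\Delta/4$.

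*Step 3: A satisfiable instance gives (Y).* Take $x^*$ from Lemma 3(a), so that $\bar\zeta+x_j^*\in\{1,R\}$. Let $\beta:=(q^1-q^0)/(R-1)>0$ and $K>\beta$. Set $x_j(t)=\varphi(t)x_j^*$, where
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi(t)=1-\beta/K\quad(t\ge2).$$
Keep the sensors and the guard at zero. Use $u(1)=\bar\zeta$ and $u(t)=Z$ otherwise. All comfort bands are respected.

By (18), $W_{lj}(t)=\varphi_\mathrm w(t)x_j^*$ for a sequence $\varphi_\mathrm w$ common to all walls. By (15), the wall terms in (19) cancel. Thus (19) and (20) hold with $q_l=q_\mathrm G=\ell$, except that $q_\mathrm G(1)=\ell_\mathrm G$. Define the room outputs by (17). It remains to check the flows.

At $t=1$,
$$|q_j-(\bar q+\beta x_j^*)|\le K_1g,\qquad|\zeta_j-(\bar\zeta+x_j^*)|\le\beta R/K.$$
The pair $(\bar q+\beta x_j^*,\ \bar\zeta+x_j^*)$ equals $(q^1,R)$ on a fraction $p$ of the weight and $(q^0,1)$ on the rest. For large $K$ and small $g$, the room flows are therefore close to $y^1$ and $y^0$, respectively. They lie in $(1/\nu,Y)$, and their weighted mean is below $(\bar y+\tilde y)/2$. The sensors have flow $h^{-1}(\bar q/\bar\zeta)\in(y^0,y^1)$. The guard has flow $h^{-1}(\ell_\mathrm G/\bar\zeta)$, which is admissible for small $\varepsilon$.

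At $t\ne1$, all ratios $q_i/\zeta_i$ tend uniformly to $h^\circ$ as $Z\to\infty$. For large $Z$, all flows thus lie in $(y^0,\bar y)$.

At every step $\zeta_i\ge1$, and the sensors and guard together draw a flow $O(\varepsilon\Omega)$. By (21), the speed is at most $1$ for small $\varepsilon$. This proves (Y).

*Step 4: An $\eta$-unsatisfiable instance gives (N).* Suppose that a plan has speed at most $\Theta'$ and cost below $1$. Every band violation is then below $\varepsilon$. For $\varepsilon\le1/2$, we have $|x_j|\le R$ for the rooms and $|x_l|,|x_\mathrm G|\le2\varepsilon$. In what follows, the constants in $O(\cdot)$ may depend on $K,g,Z$ and the earlier constants, but not on $\varepsilon$ or the instance.

We use the following fact. If $v(0)=0$ and $v^\theta(t)=O(\varepsilon)$ for $t\le t_0\le3$, then $v(t)=O(\varepsilon)$ for $t\le t_0$. This is immediate for $\theta=0$ and follows by induction for $\theta>0$.

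Put $W_l:=\sum_j\alpha_{lj}W_{lj}$ and $X_l:=\sum_j\alpha_{lj}x_j$. Since $0<q_l\le Z+1$, equation (19) gives $W_l^\theta(t)=O(\varepsilon)$ for $t\le3$. Hence $W_l(t)=O(\varepsilon)$ for $t\le3$. Summing (18) with weights $\alpha_{lj}$ gives $X_l^\theta(t)=O(\varepsilon)$ for $t\le2$. Hence $X_l(t)=O(\varepsilon)$ for $t\le2$.

For small $\varepsilon$, Lemma 3(b) therefore applies to $x^\theta(1)$ and yields
$$\frac1\Omega\sum_j\omega_j|x_j^\theta(1)|\le\frac\Delta2.\tag{22}$$
The mean-zero equations at $t=1$ and $t=2$ give $\sum_j\omega_j\,\partial x_j(1)=O(\varepsilon\Omega)$. Averaging (17) over the rooms, we obtain
$$\frac1\Omega\sum_j\omega_jq_j(1)\ge\bar q-\frac\Delta4-O(\varepsilon).\tag{23}$$

The guard limits the supply temperature. By (20), $q_\mathrm G(1)=\bar\zeta h(1/\nu)+O(\varepsilon)$, while its minimum flow forces $q_\mathrm G\ge h(1/\nu)\zeta_\mathrm G$. Thus $u(1)\le\bar\zeta+O(\varepsilon)$.

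By (21), the weighted mean of the room flows is at most $\Theta'\tilde y$. Using $0<h<1$, Jensen's inequality, (22), and (16), we find
$$\begin{aligned}\frac1\Omega\sum_j\omega_jq_j(1)&=\frac1\Omega\sum_j\omega_j\big(u(1)+x_j^\theta(1)\big)\,h(y_j(1))\\&\le u(1)\,h(\Theta'\tilde y)+\frac\Delta2\le\bar q-\frac\Delta2+O(\varepsilon).\end{aligned}$$
For small $\varepsilon$, this contradicts (23). Hence (N) holds, and the reduction is complete. ∎
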